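# A Square-Root Barrier for Constrained Active Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider active least squares over a convex set $\mathcal C\subseteq\mathbb R^d$. The design $A$ is known, each entry of $b$ costs one query, and the task is to minimize $\|Ax-b\|_2^2$ over $\mathcal C$ within a factor $1+\varepsilon$. Gajjar, Kumar, Makkar, Musco and Zhou showed that $\tilde O(d_{\rm eff}/\varepsilon)$ queries suffice, where $d_{\rm eff}$ is computed from $A^\top A$ and an outer ellipsoid of $\mathcal C$. We determine how far a bound in terms of $\mathcal C$ and $A^\top A$ can improve on this. For every compact convex set and every Gram matrix, some design forces all algorithms, adaptive or not, to make
$$\Omega\Big(\min\Big\{\frac{\sqrt{d_{\rm eff}}}{\varepsilon},\ \frac{d_{\rm eff}}{d\,\varepsilon^2}\Big\}\Big)$$
queries, provided the minimum exceeds a large constant times $1/\varepsilon$. The simplex attains the square root up to a constant, and the $\ell_1$ ball attains the whole bound up to a logarithm. Both directions rest on a characterization of the worst-case query complexity by ellipsoids that enclose only the short chords of $\mathcal C$. We also construct a convex instance on which $O(\log(d)/\varepsilon^2)$ adaptive queries suffice while $\Omega(d/\varepsilon)$ non-adaptive queries are necessary.

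## 1 Introduction

In *active constrained linear regression*, a matrix $A\in\mathbb R^{n\times d}$ and a set $\mathcal C\subseteq\mathbb R^d$ are known, and the entries of $b\in\mathbb R^n$ are revealed only on request. Write
$$\mathcal L(x)=\|Ax-b\|_2^2,\qquad \mathrm{opt}=\min_{x\in\mathcal C}\mathcal L(x).$$
The task is to find $\hat x\in\mathcal C$ with $\mathcal L(\hat x)\le(1+\varepsilon)\,\mathrm{opt}$ from few entries, with no model for how $b$ was generated. Throughout, $\mathcal C$ is nonempty, compact and convex.

**Existing work on active regression.** Without constraints the query complexity is $\Theta(d/\varepsilon)$ [CP19]. For ridge regression, the statistical dimension takes the place of $d$ [DRA21]. Gajjar et al. [GKMMZ26] enclose $\mathcal C$ in an ellipsoid and regularize the leverage scores by its shape matrix. Given a constant-factor estimate of $\mathrm{opt}$, they use $O(d_{\rm eff}\log d+d_{\rm eff}/\varepsilon)$ non-adaptive queries, where $d_{\rm eff}$ is the least total score over outer ellipsoids. Their lower bound for convex constraints covers ellipsoids only. They ask whether outer ellipsoids are too coarse for sets such as simplices and $\ell_p$ balls, and whether adaptive queries help.

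**Fixing the Gram matrix.** The number $d_{\rm eff}$ depends on $A$ only through $B=A^\top A$. The best conceivable bound of this kind is the query complexity of the hardest design with Gram matrix $B$. We study that quantity for each pair $(\mathcal C,B)$. Our upper bounds therefore hold for all designs with Gram matrix $B$, and our lower bounds construct one such design. Other designs may be easier.

**Widths and adaptivity.** The closest geometric result we know is due to Krieg, Novak and Ullrich [KNU26]. They consider recovering a point of a convex set, in a Hilbert norm, from $j$ noiseless linear measurements. They show that adaptive randomized methods improve on the error of affine methods of rank $2j-1$ by a factor of at most $O(\sqrt j)$. That result controls one width at a time, whereas we must control a sum of squared semi-axes. Losing $\sqrt j$ on the $j$-th of $d$ unit semi-axes leaves a sum of order $\log d$, and our bound is of order $\sqrt d$. For best-arm identification in linear bandits, Maiti, Xu and Jamieson [MXJ26] separate adaptive from non-adaptive sampling by a polynomial factor.

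**Local ellipsoids.** The statistical error of constrained least squares depends on the shape of $\mathcal C$ near the solution [Cha14, WFW18]. We apply this principle to the outer ellipsoid, and require it to contain only feasible displacements $v$ with $\|Av\|_2^2\lesssim\varepsilon\,\mathrm{opt}$.

### 1.1 Our contributions

**A characterization for every convex constraint.** We define two local dimensions, one for adaptive and one for non-adaptive algorithms. If $D$ is the relevant one, then $\Omega(D/\varepsilon)$ queries are necessary and $O(D/\varepsilon+D\log(2+D))$ suffice, up to a constant rescaling of the accuracy (Theorems 3 and 4).

**The square-root barrier.** Theorem 5 proves the lower bound in the abstract, and Theorem 7 shows that it is attained. For small $\varepsilon$, the factor $d_{\rm eff}$ can thus sometimes be replaced by $\sqrt{d_{\rm eff}}$, and never by anything of smaller order. At the other extreme, every convex body has Gram matrices for which $d_{\rm eff}/\varepsilon$ is necessary (Proposition 6).

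**An exponential gain from adaptivity.** Theorem 8 separates adaptive from non-adaptive algorithms exponentially on the probability simplex. This answers the adaptivity question of [GKMMZ26].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$, and $\mathcal E(Q)=\{v:\|v\|_Q\le1\}$ for $Q\succ0$. The rows of $A$ are $a_i$, and $\Pi_F$ is the orthogonal projection onto a subspace $F$. All constants are absolute, including a sufficiently small $\varepsilon_0>0$.

**Query model.** Fix $\mathcal C$, a matrix $B\succ0$ and a number $\nu>0$. A *design* is a matrix $A$, with any number of rows, such that $A^\top A=B$. An algorithm knows $A$, $\mathcal C$ and $\nu$. It is *$\varepsilon$-accurate* if, for every $b$ with $\nu\le\mathrm{opt}\le2\nu$, it returns a $(1+\varepsilon)$-approximate point of $\mathcal C$ with probability at least $3/4$.

Let $m_{\rm ad}(\varepsilon)$ be the least $m$ such that every design has an $\varepsilon$-accurate algorithm making at most $m$ queries. Define $m_{\rm na}(\varepsilon)$ in the same way for algorithms that choose all queries before seeing any label.

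**Effective dimension.** Put $\lambda=\varepsilon\nu$. If $\rho_1,\dots,\rho_d$ are the eigenvalues of $B^{1/2}(B+\lambda Q)^{-1}B^{1/2}$, set
$$d_\lambda(Q)=\sum_j\rho_j,\qquad d_\lambda^\varepsilon(Q)=\sum_{j:\,\rho_j\ge\varepsilon}\rho_j\ \ge\ d_\lambda(Q)-\varepsilon d. \tag{1}$$
The effective dimension is
$$d_{\rm eff}=\inf\{d_\lambda(Q):\ \mathcal C\subseteq\bar x+\mathcal E(Q)\text{ for some }\bar x\}.$$
These definitions are from [GKMMZ26], except that we also optimize the center. Multiplying $\lambda$ or $Q$ by a factor changes $d_\lambda(Q)$ by at most that factor, so the constant in the choice of $\lambda$ is immaterial.

All these quantities are invariant under linear changes of variables and under rescaling the loss together with $\nu$. We may therefore take $B=I$ and give $\nu$ any convenient value.

**Results used.** We rely on four published facts.

- **(F1)** [CP19, Theorem 1.1] Least squares over a known $k$-dimensional affine subspace can be solved within a factor $2$, with probability $0.9$, from $O(k)$ non-adaptive queries.
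- **(F2)** [Ver18, Theorem 8.3.23] If $\mu_t$ is the empirical measure of $t$ independent draws from a distribution $\mu$ on $\mathbb R^k$, then $\mathbb E\sup_H|\mu_t(H)-\mu(H)|=O(\sqrt{(k+1)/t})$, where $H$ ranges over halfspaces.
- **(F3)** [Kas77, GG84] There is a constant $C_2\ge1$ such that, for all $1\le k\le q$, some $k$-dimensional subspace $F\subseteq\mathbb R^q$ satisfies $\|u\|\le\theta\|u\|_1$ for all $u\perp F$, where $\theta=C_2\sqrt{\log(eq)/k}$.
- **(F4)** [Joh48] If the unit ball is the minimum-volume ellipsoid containing a convex body, then the body contains unit vectors $u_i$ with $\sum_iw_iu_iu_i^\top=I$ and $\sum_iw_iu_i=0$ for some weights $w_i>0$.

## 3 Sampling with local ellipsoids

An outer ellipsoid can be large even though every short move inside $\mathcal C$ stays close to a low-dimensional subspace.

**Example 1 (A spiked Gram matrix).** Let $\mathcal C$ be the $\ell_1$ ball and $B=\lambda(I+d^2\Pi_F)$, with $F$ as in (F3). Every outer ellipsoid contains all $\pm e_j$, which forces $d_{\rm eff}\ge d/2$. However, a chord $v$ of $\mathcal C$ with $\|v\|_B^2\le\lambda$ is nearly orthogonal to $F$, so its Euclidean length is $O(\theta)$. Once the $k$ coordinates in $F$ are learned, the constraint nearly determines the rest. ◊

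### 3.1 Local dimensions

**Definition 2 (Local dimensions).** For $x\in\mathcal C$, let
$$T_x=\{v:\ x+v\in\mathcal C,\ \|v\|_B^2\le\lambda\},\qquad T=\bigcup_{x\in\mathcal C}T_x .$$
For a compact set $K$, let $D(K)=\inf\{d^\varepsilon_\lambda(Q):K\subseteq\mathcal E(Q)\}$. Define
$$D_{\rm ad}(\varepsilon)=\sup_{x\in\mathcal C}D(T_x),\qquad D_{\rm na}(\varepsilon)=D(T).$$

The two dimensions differ only in whether the ellipsoid may depend on $x$. If $\mathcal C\subseteq\bar x+\mathcal E(Q)$ then $T\subseteq\mathcal E(Q/4)$, so
$$D_{\rm ad}\le D_{\rm na}\le4d_{\rm eff}.$$
The function $d_\lambda^\varepsilon$ takes values in $\{0\}\cup[\varepsilon,d]$. Hence some admissible $Q$ always has $d_\lambda^\varepsilon(Q)\le2D(K)$, even when $D(K)=0$.

### 3.2 Regression from local sampling

Let $*\in\{\mathrm{ad},\mathrm{na}\}$ and $D=D_*(\varepsilon)$. For each $x\in\mathcal C$, fix $Q_x$ with $T_x\subseteq\mathcal E(Q_x)$ and $d_\lambda^\varepsilon(Q_x)\le2D$. When $*=\mathrm{na}$, use the same matrix for all $x$, which makes the following algorithm non-adaptive. Like iterative sketching [PW16], it reduces the error geometrically using fresh randomness in each round.

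> **Algorithm 1: Local ellipsoid sampling** (for $B=I$, $\nu=1$, with $C_1=2240$)
>
> **Given:** a point $x\in\mathcal C$ and a bound $R$ on its excess loss.
>
> While $R\ge C_1\varepsilon$:
> 1. Set $W=(I+\varepsilon Q_x)^{-1}$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $\varepsilon$.
> 2. Draw $m=\lceil C_1D(1+1/R)\rceil$ independent indices $i_1,\dots,i_m$ with probabilities $p_i\propto a_i^\top\Pi Wa_i$, and set
> $$\hat g=\frac1m\sum_{l=1}^m\frac{b_{i_l}-a_{i_l}^\top x}{p_{i_l}}\,\Pi a_{i_l}.$$
> If $\Pi=0$, draw nothing and set $\hat g=0$.
> 3. Replace $x$ by the Euclidean projection of $x+\hat g$ onto $\mathcal C$, and halve $R$.
>
> **Return** $x$.

**Theorem 3.** *There is a constant $C_0\ge1$ such that, for all $\mathcal C,B,\nu$, all $\varepsilon\le\varepsilon_0$ and $*\in\{\mathrm{ad},\mathrm{na}\}$, with $D=D_*(\varepsilon)$,*
$$m_*(C_0\varepsilon)=O\big(D/\varepsilon+D\log(2+D)\big).$$
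*If every point of $\mathcal C$ is within $\|\cdot\|_B$-distance $\sqrt\nu$ of an affine subspace $F$, then also $m_*(C_0\varepsilon)=O(\dim F+(D+1)/\varepsilon)$.*

**Proof sketch.** By convexity, a dilate of the local ellipsoid contains every longer chord from $x$. A second-moment bound then shows that each round halves the bound on the expected excess loss. The starting point comes from unconstrained regression in $O(D)$ dimensions. Appendix A has the full proof.

## 4 Lower bounds

We first show that the local dimensions are necessary, and then bound them from below in terms of $d_{\rm eff}$. Full proofs are in Appendix B.

### 4.1 Lower bound by the local dimensions

**Theorem 4.** *For all $\mathcal C,B,\nu$, all $\varepsilon\in(0,1)$ and $*\in\{\mathrm{ad},\mathrm{na}\}$,*
$$m_*(\varepsilon/20)\ \ge\ \frac{D_*(\varepsilon)}{2\varepsilon}.$$

The hard response has one large entry in an unknown row, a device also used in [MMWY22]. The work lies in fitting $D_*/\varepsilon$ rows where such an entry matters into the prescribed Gram matrix. We do this with a discrete, truncated form of Pietsch's factorization theorem [Pie67].

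### 4.2 The square-root barrier

**Theorem 5.** *There are constants $c,C>0$ such that the following holds for all $\mathcal C,B,\nu$ and $\varepsilon\le\varepsilon_0$. Let*
$$\Gamma=\min\Big\{\sqrt{d_{\rm eff}},\ \frac{d_{\rm eff}}{\varepsilon d}\Big\}.$$
*If $\Gamma\ge C$, then $m_{\rm ad}(\varepsilon)\ge c\,\Gamma/\varepsilon$.*

For $\varepsilon\le\sqrt{d_{\rm eff}}/d$, the bound is $\Omega(\sqrt{d_{\rm eff}}/\varepsilon)$.

**Proof sketch.** We choose a distribution on $\mathcal C$ whose covariance $\Sigma$ maximizes $\det(I+\Sigma^{1/2})$. A sample of size $t\ll\sqrt{d_{\rm eff}}$ from it can be told apart from fresh points by a linear statistic, as in tracing attacks on private data [DSSUV15]. If the local ellipsoid at the mean were small, this statistic could be replaced by one from a fixed subspace of dimension much less than $t$. That would contradict (F2).

### 4.3 When the effective dimension is necessary

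The shape of $\mathcal C$ alone never guarantees an improvement.

**Proposition 6.** *Let $\mathcal C$ be a convex body with minimum-volume outer ellipsoid $\bar x+\mathcal E(Q_0)$. Let $\varepsilon\le\varepsilon_0$ and $B=\gamma\varepsilon\nu Q_0$ with $\gamma\ge840\varepsilon$. Then $m_{\rm ad}(\varepsilon)=\Omega(d_{\rm eff}/\varepsilon)$.*

This covers $\ell_p$ balls, Schatten norm balls and the regular simplex, with $B$ a multiple of the identity.

## 5 Examples

In each example, $B$ is a multiple of the identity plus a multiple of a projection. The proofs are in Appendix C.

**Theorem 7 (The barrier is attained).** *Let $\varepsilon\le\varepsilon_0$ and $\nu>0$.*

*(a) Let $d\ge4$ be a perfect square and let $\mathcal C$ be the probability simplex. There is a $B$ with $d_{\rm eff}=\Theta(d)$ and $m_{\rm ad}(\varepsilon)=O(\sqrt d/\varepsilon)$.*

*(b) Let $\mathcal C$ be the unit $\ell_1$ ball and let $\log(ed)\le\Lambda\le d$. There is a $B$ with $d_{\rm eff}=\Theta(\Lambda)$ and*
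$$m_{\rm na}(\varepsilon)=O\Big(\frac1\varepsilon+\min\Big\{\frac{\sqrt{\Lambda\log(ed)}}{\varepsilon},\ \frac{\Lambda\log(ed)}{d\,\varepsilon^2}\Big\}\Big).$$

Part (a) matches Theorem 5 up to a constant when $\varepsilon\le d^{-1/2}$. Part (b) matches it up to a factor $\log(ed)$ in both regimes, using a symmetric set and non-adaptive queries. Together with Proposition 6, it shows that adding a low-rank term to $B$ can make the hardest design far easier, although this never decreases $d_{\rm eff}$.

**Theorem 8 (Exponential gain from adaptivity).** *Let $\varepsilon\le\varepsilon_0$ and $\nu>0$, let $d$ be even, and let $\mathcal C$ be the probability simplex. There is a $B$ with*
$$m_{\rm ad}(\varepsilon)=O\big(\log(d)/\varepsilon^2\big)\qquad\text{and}\qquad m_{\rm na}(\varepsilon)=\Omega(d/\varepsilon).$$

The upper bound holds for every design, so both bounds hold on a single design.

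**Remark on symmetric sets.** If $\mathcal C=-\mathcal C$, then the set $T$ at accuracy $4\varepsilon$ is twice the set $T_0$ at accuracy $\varepsilon$. Replacing $Q$ by $Q/4$ gives $D_{\rm na}(4\varepsilon)\le D_{\rm ad}(\varepsilon)$. The lack of symmetry in Theorem 8 is therefore essential.

## 6 Conclusion and future work

For small $\varepsilon$ and large $d_{\rm eff}$, the hardest design with a given Gram matrix needs between $\sqrt{d_{\rm eff}}/\varepsilon$ and $d_{\rm eff}/\varepsilon$ queries, up to constants. Both ends occur, and the local dimensions locate each instance between them.

Three questions remain. First, we do not know whether the term $D\log(2+D)$ in Theorem 3 is needed. Second, Theorems 5 and 7 differ by up to a logarithm when $\varepsilon>\sqrt{d_{\rm eff}}/d$. Third, our bounds count only queries, and we have not addressed the cost of computing local ellipsoids.

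## References

- [Cha14] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.
- [CP19] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019. arXiv:1711.10051.
- [DRA21] F. Devvrit, N. Rajaraman and P. Awasthi. Semi-supervised active regression. arXiv:2106.06676, 2021.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- [GG84] A. Garnaev and E. Gluskin. On widths of the Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.
- [GKMMZ26] A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
- [Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- [Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* 41, 1977.
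- [KNU26] D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.
- [KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- [MMWY22] C. Musco, C. Musco, D. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.
- [MXJ26] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- [NT24] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- [Per87] G. Perelman. On the $k$-radii of a convex body. *Siberian Math. J.* 28, 1987.
- [Pie67] A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* 28, 1967.
- [PW16] M. Pilanci and M. Wainwright. Iterative Hessian sketch. *JMLR* 17, 2016.
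- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [WFW18] Y. Wei, B. Fang and M. Wainwright. From Gauss to Kolmogorov: Localized measures of complexity for ellipses. arXiv:1803.07763, 2018.

## Appendix A. Proofs for sampling with local ellipsoids

The first lemma extends a local ellipsoid to all chords from its base point.

**Lemma 9.** *Let $B=I$, $\varepsilon\le1/4$, $x\in\mathcal C$ and $T_x\subseteq\mathcal E(Q)$. Let $W=(I+\lambda Q)^{-1}$, and let $V$ be the span of its eigenvectors with eigenvalue greater than $1/4$. Then $\dim V\le4d_\lambda^\varepsilon(Q)$, and every $v\in\mathcal C-x$ satisfies*
$$\|v\|_{W^{-1}}^2\le\lambda+2\|v\|^2. \tag{2}$$
*If in addition $v\perp V$, then $\|v\|^2\le\lambda/2$ and $\|v\|^2_{W^{-1}}\le2\lambda$.*

*Proof.* The eigenvalues of $W$ are the $\rho_j$, which gives the dimension bound. If $\|v\|^2>\lambda$, then $\sqrt\lambda\,v/\|v\|\in T_x$ by convexity. In all cases, then, $\lambda\|v\|_Q^2\le\max\{\lambda,\|v\|^2\}$, and (2) follows. For $v\perp V$, combine (2) with $\|v\|_{W^{-1}}^2\ge4\|v\|^2$. ∎

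For the rest of this appendix take $B=I$ and $\nu=1$, so that $\lambda=\varepsilon$. With $y=A^\top b$, the loss $\mathcal L(u)$ equals $\|u-y\|^2$ plus a constant. The optimum $x^\star$ is thus the projection of $y$ onto $\mathcal C$, and
$$G(u):=\mathcal L(u)-\mathrm{opt}\ \ge\ \|u-x^\star\|^2\qquad(u\in\mathcal C). \tag{3}$$

**Lemma 10.** *One round of Algorithm 1, started at $x$ and run with any sample size $m$, produces a point $x^+$ with*
$$\mathbb E\,G(x^+)\le\varepsilon+\tfrac18\|x-x^\star\|^2+70\,(2D/m+\varepsilon)\,\mathcal L(x).$$
*When $D=0$, the term $D/m$ is read as $0$.*

*Proof.* Let $g=A^\top(b-Ax)=y-x$, $\xi=\hat g-g$ and $\zeta=\|\xi\|_W$. Rows with $p_i=0$ have $\Pi a_i=0$, so $\mathbb E\hat g=\Pi g$. The sampling weights $\|\Pi a_i\|_W^2$ sum to $\operatorname{tr}(\Pi W)\le2D$. Therefore
$$\mathbb E\|\hat g-\Pi g\|_W^2\le\frac1m\sum_{i:\,p_i>0}\frac{\|\Pi a_i\|_W^2}{p_i}(b_i-a_i^\top x)^2\le\frac{2D}m\mathcal L(x).$$
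Also $\|(I-\Pi)g\|_W^2\le\varepsilon\|g\|^2\le\varepsilon\mathcal L(x)$. These two parts of $\xi$ are $W$-orthogonal, so $\mathbb E\zeta^2\le(2D/m+\varepsilon)\mathcal L(x)$.

Put $v=x^+-x^\star$ and $\delta=\|x-x^\star\|$. Since $x^+$ is the projection of $y+\xi$,
$$\|x^+-y-\xi\|^2+\|v\|^2\le\|x^\star-y-\xi\|^2 .$$
This rearranges to $G(x^+)\le2\langle\xi,v\rangle-\|v\|^2$. Applying (2) to $x^+-x$ and to $x^\star-x$ gives $\|v\|_{W^{-1}}\le2\sqrt\varepsilon+\sqrt2(\|v\|+2\delta)$. By Cauchy–Schwarz and the AM–GM inequality,
$$G(x^+)\le4\zeta\sqrt\varepsilon+4\sqrt2\,\zeta\delta+\big(2\sqrt2\,\zeta\|v\|-\|v\|^2\big)\le(\varepsilon+4\zeta^2)+(\delta^2/8+64\zeta^2)+2\zeta^2 .$$
Taking expectations finishes the proof. ∎

*Proof of Theorem 3.* Set $C_0=10C_1$.

*The rounds.* Suppose that $\mathbb E\,G(x)\le R$ at the start of a round, with $R\ge C_1\varepsilon$. We use Lemma 10, inequality (3), the bound $\mathcal L\le2+G$, and $(2+R)/(1+1/R)\le2R$. For $\varepsilon\le1/560$ they give
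$$\mathbb E\,G(x^+)\le141\varepsilon+R\Big(\frac18+\frac{280}{C_1}+70\varepsilon\Big)\le\frac R2 .$$
Started with a valid bound $R_0\ge1$, the algorithm therefore ends with $\mathbb E\,G\le C_1\varepsilon$. By Markov's inequality, $G\le C_0\varepsilon\le C_0\varepsilon\,\mathrm{opt}$ with probability at least $0.9$. The terms $D/R$ form a geometric series, so the number of queries is
$$O\big((D+1)\log(R_0/\varepsilon)+D/\varepsilon\big). \tag{4}$$

*The starting point.* Suppose that $\mathcal C$ lies within distance $r\ge1$ of an affine subspace $F$. Then $\min_F\mathcal L\le(\sqrt2+r)^2$. By (F1), $O(\dim F)$ non-adaptive queries give a point $\tilde x$ with $\mathcal L(\tilde x)=O(r^2)$, with probability $0.9$. Its projection $x$ onto $\mathcal C$ satisfies
$$\|x-x^\star\|\le\|\tilde x-x^\star\|\le\sqrt{\mathcal L(\tilde x)}+\sqrt2 .$$
We may thus take $R_0=O(r^2)$, and the total failure probability is at most $0.2$. With $r=1$, (4) proves the second claim.

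*Finding $F$ when $D\ge1/8$.* Let $k=\lfloor8D\rfloor$. If $\dim\mathcal C\le k$, take $F$ to be the affine hull of $\mathcal C$. Otherwise we use the maximal-simplex argument of [Per87]. Choose a $(k+1)$-dimensional simplex of largest volume in $\mathcal C$, with incenter $z$ and inradius $r_0$. The subspace $V$ given by Lemma 9 at $z$ has dimension at most $k$. Some direction of the simplex is therefore orthogonal to $V$, and $r_0\le\sqrt\varepsilon$.

The $k+2$ heights of the simplex satisfy $\sum_i1/h_i=1/r_0$, so one of them is at most $k+2$. Let $F$ be the affine hull of the corresponding facet. By maximality of the volume, all of $\mathcal C$ is within distance $k+2$ of $F$. Hence $\dim F=O(D)$ and $R_0=O((D+1)^2)$, and (4) gives the first claim.

*The case $D<1/8$.* Here $V=\{0\}$ at every point, so $\mathcal C$ has squared diameter at most $\varepsilon/2$, and $\mathcal L\le3$ on $\mathcal C$. Run one round from any point, with $m=\lceil D/\varepsilon\rceil$. Since $D=0$ or $D\ge\varepsilon$, we have $m\le2D/\varepsilon$. Lemma 10 gives $\mathbb E\,G\le C_1\varepsilon$, and Markov's inequality applies as before. ∎

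## Appendix B. Proofs for lower bounds

### B.1 Proof of Theorem 4

Take $B=I$ and $\nu=1$.

**Lemma 11.** *For every nonempty compact $K\subseteq\mathbb R^d$, there are an integer $N\ge D(K)/\varepsilon$, vectors $a_1,\dots,a_N$, and points $v_1,\dots,v_N\in K$ such that*
$$\sum_ia_ia_i^\top\preceq I\qquad\text{and}\qquad\langle a_i,v_i\rangle\ge\varepsilon/2\quad\text{for all }i.$$

*Proof.* Let $h(a)=\max_{v\in K}|\langle a,v\rangle|$. Call a list $a_1,\dots,a_N$ *admissible* if $\sum_ia_ia_i^\top\preceq I$ and $h(a_i)\ge\varepsilon/2$ for all $i$. Repetitions are allowed. The norms $\|a_i\|$ are bounded away from zero and their squares sum to at most $d$, so $N$ is bounded. By compactness, some admissible list maximizes
$$2^N\det\Big(I-\sum_ia_ia_i^\top\Big).$$
The empty list has value $1$, so the maximizer has positive determinant. Put $Z=(I-\sum_ia_ia_i^\top)^{-1}\succeq I$.

Deleting $a_i$ multiplies the value by $(1+a_i^\top Za_i)/2$. Hence $a_i^\top Za_i\le1$, and
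$$\operatorname{tr}(Z-I)=\sum_ia_i^\top Za_i\le N .$$
If some $a$ had $h(a)=\varepsilon/2$ and $a^\top Za<1/2$, then appending it would keep the list admissible and multiply the value by $2(1-a^\top Za)>1$. By homogeneity,
$$h(a)^2\le\tfrac12\varepsilon^2\,a^\top Za\qquad\text{for all }a.$$
Taking $a=Z^{-1}v$ for $v\in K$ shows that $K\subseteq\mathcal E(Q)$, where $Q=2\varepsilon^{-2}Z^{-1}$.

Let $z_j\ge1$ be the eigenvalues of $Z$. For this $Q$ we have $\rho_j<\varepsilon z_j/2$. If $\rho_j\ge\varepsilon$, then $z_j>2$, and so $\rho_j\le\varepsilon(z_j-1)$. Thus $D(K)\le\varepsilon\operatorname{tr}(Z-I)\le\varepsilon N$. Finally, choose $v_i$ attaining $h(a_i)$ and change the sign of $a_i$ if necessary. ∎

*Proof of Theorem 4.* In the non-adaptive case, apply Lemma 11 to $K=T$ and choose $x_i$ with $v_i\in T_{x_i}$. In the adaptive case, fix any $x\in\mathcal C$, apply the lemma to $K=T_x$, and put $x_i=x$ for all $i$. We may assume $N\ge1$.

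Let $A$ consist of a zero row with index $0$, the rows $a_1,\dots,a_N$, and the $d$ rows of $(I-\sum_ia_ia_i^\top)^{1/2}$. Then $A^\top A=I$. For $1\le i\le N$ and $\sigma=\pm1$, define
$$b^{i,\sigma}=Ax_i+e_0+\sigma e_i .$$
For this response,
$$\mathcal L(x_i+u)=2+\|u\|^2-2\sigma\langle a_i,u\rangle .$$
The zero row gives $\mathrm{opt}\ge1$, and $u=0$ gives $\mathrm{opt}\le2$. When $\sigma=1$, the feasible choice $u=v_i/2$ gives $\mathrm{opt}\le2-\varepsilon/4$.

At any point, the losses for the two signs sum to at least $4$, so the two excess losses sum to at least $\varepsilon/4$. A $(1+\varepsilon/20)$-approximate point has excess at most $\varepsilon/10$. No output is therefore correct for both $b^{i,+}$ and $b^{i,-}$.

Fix the random seed of an algorithm that makes at most $m$ queries. If it is non-adaptive, let $J$ be its query set. If it is adaptive, let $J$ be the set it queries on the response $Ax+e_0$. In either case, for $i\notin J$ it runs identically on $b^{i,+}$ and $b^{i,-}$. Its success probability over a uniform pair $(i,\sigma)$ is thus at most $\frac12+\frac m{2N}$.

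Averaging over the seed, success probability $3/4$ requires $m\ge N/2\ge D(K)/(2\varepsilon)$. In the adaptive case, take the supremum over $x$. ∎

### B.2 Proof of Theorem 5

Here we take $B=I$ and $\lambda=1$. The next lemma uses the variational argument of optimal design [KW60]. For small covariances its objective is close to $2\operatorname{tr}\Sigma^{1/2}$, the functional that appears in the ellipsoid duality of [NT24].

**Lemma 12.** *Suppose that $d_{\rm eff}>1$. There are a finitely supported distribution $\mu$ on $\mathcal C$, with mean $\bar x$ and covariance $\Sigma$, a matrix $M\succeq0$, and a number $\kappa\ge\frac12\sqrt{d_{\rm eff}}$ such that*
$$M\Sigma M\preceq I,\qquad\operatorname{tr}(M\Sigma M\Sigma)\le\kappa,\qquad(x-\bar x)^\top M(x-\bar x)=\kappa\quad\text{for all }x\in\operatorname{supp}\mu .$$

*Proof.* We work in the direction space $U$ of the affine hull of $\mathcal C$, and extend matrices by zero on $U^\perp$. Choose $\mu$ to maximize $\Phi(\Sigma)=2\log\det(I+\Sigma^{1/2})$. The possible first and second moments form the convex hull of a compact set. By Carathéodory's theorem, a finitely supported maximizer exists.

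For $x\in\mathcal C$ and $z=x-\bar x$, the mixture $(1-\eta)\mu+\eta\delta_x$ has covariance $(1-\eta)(\Sigma+\eta zz^\top)$. Suppose that $z$ is outside the range of $\Sigma$. Adding $\eta zz^\top$ decreases no eigenvalue. It also creates a new eigenvalue of size $\Omega(\eta)$, because $\Sigma+\eta zz^\top\succeq\eta(\Sigma+zz^\top)$. Then $\Phi$ increases by $\Omega(\sqrt\eta)-O(\eta)$ as $\eta\to0$, contradicting maximality. Hence $\Sigma$ is invertible on $U$.

The gradient of $\Phi$ at $\Sigma$ is $M=(\Sigma^{1/2}+\Sigma)^{-1}$. Write $\sigma_j^2$ for the eigenvalues of $\Sigma$ on $U$. Differentiating at $\eta=0$ gives
$$z^\top Mz\le\kappa:=\operatorname{tr}(M\Sigma)=\sum_j\frac{\sigma_j}{1+\sigma_j}.$$
The left side has mean $\kappa$ under $\mu$, so equality holds on the support. The eigenvalues of $M\Sigma M$ are $(1+\sigma_j)^{-2}\le1$, and those of $M\Sigma$ lie in $[0,1]$. This proves the three displayed properties.

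The ellipsoid with center $\bar x$ and shape $M/\kappa$ on $U$ contains $\mathcal C$, and it may be taken arbitrarily thin on $U^\perp$. Therefore
$$d_{\rm eff}\le\sum_j\min\{1,\ \kappa\sigma_j(1+\sigma_j)\}.$$
A term with $\sigma_j\ge1$ is at most $2\sigma_j/(1+\sigma_j)$, and a term with $\sigma_j<1$ is at most $4\kappa\sigma_j/(1+\sigma_j)$. So $d_{\rm eff}\le\kappa\max\{2,4\kappa\}$. Since $d_{\rm eff}>1$, this forces $\kappa>1/2$ and $d_{\rm eff}\le4\kappa^2$. ∎

**Lemma 13.** *For $\varepsilon\le1/4$, we have $D_{\rm ad}(\varepsilon)+1=\Omega(\Gamma)$.*

*Proof.* We may assume $d_{\rm eff}>1$. Take $\mu,M,\kappa$ from Lemma 12, and translate so that $\bar x=0$. Let $D=D_{\rm ad}(\varepsilon)$, and choose $Q$ with $T_0\subseteq\mathcal E(Q)$ and $d_\lambda^\varepsilon(Q)\le2D$. With $W$ and $V$ from Lemma 9,
$$\dim V\le8D,\qquad\operatorname{tr}W\le2D+\varepsilon d .$$
For $w\in V$, let $H_w=\{z:\langle w,z\rangle\ge\kappa/2\}$. These sets depend only on the projection of $z$ onto $V$. By (F2), there is a $t=O(D+1)$ such that the empirical measure $\mu_t$ of independent draws $z_1,\dots,z_t\sim\mu$ satisfies
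$$\mathbb E\sup_{w\in V}\big(\mu_t(H_w)-\mu(H_w)\big)\le\tfrac12. \tag{5}$$

*A statistic that recognizes the sample.* Define
$$Y=\sum_{j=1}^tMz_j,\qquad h=\sqrt2\,\|Y\|_W,\qquad R_j=\sum_{l\ne j}z_l^\top Mz_j .$$
Then $\langle Y,z_j\rangle=\kappa+R_j$. The draws are independent and centered, so Lemma 12 gives
$$\mathbb ER_j^2\le t\kappa,\qquad\mathbb E\int\langle Y,z\rangle^2d\mu(z)\le t\kappa,\qquad\mathbb Eh^2\le2t(2D+\varepsilon d). \tag{6}$$

*Moving the statistic into $V$.* Fix the sample. By Lemma 9 and Cauchy–Schwarz, $\langle Y,v\rangle\le h$ for all $v\in\mathcal C\cap V^\perp$. Consider the linear program that maximizes $\langle Y,v\rangle$ over convex combinations $v$ of $\operatorname{supp}\mu$, subject to $\Pi_Vv=0$. It is feasible because $\mu$ is centered, and its value is at most $h$. By duality, there is a $w\in V$ with
$$\psi(z):=\langle Y-w,z\rangle\le h\qquad\text{for all }z\in\operatorname{supp}\mu .$$

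On the sample, $\langle w,z_j\rangle\ge\kappa-|R_j|-h$. So $z_j\notin H_w$ implies $|R_j|+h>\kappa/2$, and
$$1-\mu_t(H_w)\le\frac2\kappa\Big(h+\frac1t\sum_j|R_j|\Big). \tag{7}$$
Under $\mu$, the function $\psi$ has mean zero and is at most $h$. Its negative part therefore satisfies $\int\psi_-\,d\mu=\int\psi_+\,d\mu\le h$. Since $\langle w,z\rangle\le|\langle Y,z\rangle|+\psi_-(z)$, Markov's inequality gives
$$\mu(H_w)\le\frac2\kappa\Big(h+\int|\langle Y,z\rangle|\,d\mu(z)\Big). \tag{8}$$

*Combining the bounds.* Add (7) and (8), take expectations, and use (5) and (6). This yields
$$\frac12\le\frac4\kappa\Big(\sqrt{t\kappa}+\sqrt{2t(2D+\varepsilon d)}\Big),\qquad\text{and hence}\qquad\kappa^2\le128\,t\,(\kappa+4D+2\varepsilon d).$$
One of the three terms on the right is at least $\kappa^2/3$. As $t=O(D+1)$, we obtain $D+1=\Omega(\min\{\kappa,\ \kappa^2/(\varepsilon d)\})$. The claim follows from $\kappa^2\ge d_{\rm eff}/4$. ∎

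*Proof of Theorem 5.* Replacing $\varepsilon$ by $20\varepsilon$ decreases $d_{\rm eff}$ by a factor of at most $20$, and $\Gamma$ by a factor of at most $400$. If $\Gamma$ exceeds a large constant, Lemma 13 gives $D_{\rm ad}(20\varepsilon)=\Omega(\Gamma)$. Now apply Theorem 4 at accuracy $20\varepsilon$. ∎

### B.3 Proof of Proposition 6

Choose coordinates with $\bar x=0$ and $Q_0=I$, and let $\bar\gamma=\min\{\gamma,1\}$. The unit ball gives $d_{\rm eff}\le\bar\gamma d$.

Take $u_i,w_i$ from (F4). Then $0\in\mathcal C$ and $\sum_iw_i=d$. At accuracy $20\varepsilon$, the set $T_0$ contains each $\sqrt{\bar\gamma/\gamma}\,u_i$. Any $Q$ with $T_0\subseteq\mathcal E(Q)$ therefore has $\operatorname{tr}Q=\sum_iw_i\|u_i\|_Q^2\le d\gamma/\bar\gamma$. By Jensen's inequality,
$$d_{20\varepsilon\nu}(Q)=\operatorname{tr}(I+20Q/\gamma)^{-1}\ge\frac d{1+20/\bar\gamma}\ge\frac{\bar\gamma d}{21}.$$
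By (1), $D_{\rm ad}(20\varepsilon)\ge\bar\gamma d/21-20\varepsilon d\ge\bar\gamma d/42$. Theorem 4 completes the proof. ∎

## Appendix C. Proofs for the examples

**Lemma 14.** *Let $B=\lambda(sI+\omega\Pi_F)$ with $s>0$ and $\omega\ge d^2$.*

1. *Every $v\in T$ has $\|\Pi_Fv\|\le1/d$.*
2. *Let $K\subseteq T$ be compact, let $F'\supseteq F$ be a subspace, and let $P$ be positive definite on $F'^\perp$. Suppose that the projection $v_\perp$ of each $v\in K$ onto $F'^\perp$ satisfies $\|v_\perp\|_{P^{-1}}\le1$. Then $D(K)\le\dim F'+2s\operatorname{tr}P$. If $2sP\preceq\varepsilon I$, then $D(K)\le\dim F'$.*
3. *If $s\le1$ and $\mathcal E(Q)$ contains $q$ orthonormal vectors, then $d_\lambda(Q)\ge qs/2$.*

*Proof.* Part 1 follows from $\|v\|_B^2\le\lambda$.

For part 2, note that $F'$ is invariant under $B$. Let $Q$ equal $B/(2\lambda)$ on $F'$ and $P^{-1}/2$ on $F'^\perp$. Then $K\subseteq\mathcal E(Q)$. Each direction in $F'$ contributes at most $1$. An eigenvalue $\pi$ of $P$ gives $\rho=s/(s+1/(2\pi))<2s\pi$.

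For part 3, the identity $d_\lambda(Q)=d-\lambda\operatorname{tr}(Q(B+\lambda Q)^{-1})$ shows that $d_\lambda(Q)$ is increasing in $B$. If $f_1,\dots,f_q$ are the orthonormal vectors, then
$$d_\lambda(Q)\ge\operatorname{tr}(I+Q/s)^{-1}\ge\sum_j\big(1+\|f_j\|_Q^2/s\big)^{-1}\ge\frac{qs}{1+s}.\qquad∎$$

All three constructions use
$$B=\varepsilon\nu\,(\gamma I+20d^2\Pi_F),\qquad0<\gamma\le1.$$
At any accuracy $\varepsilon'\le20\varepsilon$, this fixed matrix has the form in Lemma 14, with $s=\gamma\varepsilon/\varepsilon'$. Each feasible set lies in the Euclidean unit ball, and hence within $\|\cdot\|_B$-distance $\sqrt\nu$ of $F$. The second part of Theorem 3 gives
$$m_*(\varepsilon)=O\Big(\dim F+\frac{D_*(\varepsilon/C_0)+1}\varepsilon\Big). \tag{9}$$
For upper bounds we therefore work at accuracy $\varepsilon/C_0$, where $s=C_0\gamma$.

We also record a consequence of (F3). For the subspace $F\subseteq\mathbb R^q$ given there,
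$$\|u\|_1\le2\ \text{ and }\ \|\Pi_Fu\|\le q^{-1/2}\quad\Longrightarrow\quad\|u-\Pi_Fu\|\le3\theta\ \text{ and }\ \|u\|\le4\theta. \tag{10}$$
Indeed, $\|\Pi_Fu\|_1\le1$ and $q^{-1/2}\le\theta$.

*Proof of Theorem 7(a).* Write $d=k^2$ and split the coordinates into $k$ blocks of size $k$. (A block structure also underlies the bandit example of [MXJ26].) Let $F$ be the span of the block indicators, and take $\gamma=1$.

The set $\mathcal C-\mathcal C$ contains the $\lfloor d/2\rfloor$ orthonormal vectors $(e_{2j-1}-e_{2j})/\sqrt2$. If $Q$ is the shape of an outer ellipsoid, they lie in $\mathcal E(Q/4)$. Lemma 14(3) gives $d_{\rm eff}\ge\lfloor d/2\rfloor/8$.

Fix $x\in\mathcal C$ with block sums $\alpha_1,\dots,\alpha_k$, and let $v\in T_x$. By Lemma 14(1), each block sum of $v$ is at most $\sqrt k/d\le1/k$ in absolute value. Both $x$ and $x+v$ are nonnegative. The $\ell_1$ norm of $v$ on block $j$ is therefore at most $\beta_j:=2\alpha_j+1/k$, and $\sum_j\beta_j=3$.

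The space $F^\perp$ is the direct sum of the mean-zero subspaces of the blocks. Let $P$ equal $3\beta_jI$ on the $j$-th of them. Then
$$\|v_\perp\|^2_{P^{-1}}\le\sum_j\frac{\beta_j^2}{3\beta_j}=1,\qquad\operatorname{tr}P\le9k .$$
Lemma 14(2), with $F'=F$, gives $D_{\rm ad}(\varepsilon/C_0)=O(k)$. The result follows from (9). ∎

*Proof of Theorem 7(b).* Take $\gamma=\Lambda/d$. For a large constant $C$, let
$$k=\min\Big\{d,\ \Big\lceil C\sqrt{\Lambda\log(ed)}\Big\rceil,\ \Big\lceil\frac{C\Lambda\log(ed)}{\varepsilon d}\Big\rceil\Big\},$$
and let $F\subseteq\mathbb R^d$ be the $k$-dimensional subspace from (F3).

If $\bar x+\mathcal E(Q)$ contains $\pm e_j$, then $\mathcal E(Q)$ contains $e_j$ by symmetry and convexity. Lemma 14(3) gives $d_{\rm eff}\ge\Lambda/2$. The choice $Q=I$ gives $d_{\rm eff}\le k+\Lambda$, which is $O(\Lambda)$ because $\Lambda\ge\log(ed)$.

Every $v\in T$ has $\|v\|_1\le2$. By Lemma 14(1) and (10), we may apply Lemma 14(2) with $K=T$, $F'=F$ and $P=9\theta^2I$. Here $s=C_0\Lambda/d$. There are three cases.

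- If $k=d$, then $D_{\rm na}(\varepsilon/C_0)\le k$ trivially.
- If $k$ is the second term, then $2s\operatorname{tr}P=O(\Lambda\log(ed)/k)=O(k)$.
- If $k$ is the third term, then $18s\theta^2\le\varepsilon/C_0$ once $C$ is large enough.

In each case $D_{\rm na}(\varepsilon/C_0)=O(k)$, and (9) gives $m_{\rm na}(\varepsilon)=O(k/\varepsilon)$. ∎

*Proof of Theorem 8.* Let $q=d/2$, and write vectors as pairs $(x^{(1)},x^{(2)})\in\mathbb R^q\times\mathbb R^q$. For a large constant $C$, let $k=\min\{q,\lceil C\log(ed)/\varepsilon\rceil\}$. Let $F_0\subseteq\mathbb R^q$ be the $k$-dimensional subspace from (F3), and take
$$F=\{(u,u):u\in F_0\},\qquad\gamma=1 .$$

*Non-adaptive lower bound.* Work at accuracy $20\varepsilon$, where $s=1/20$. The $q$ orthonormal vectors $(e_j,-e_j)/\sqrt2$ lie in $\mathcal C-\mathcal C$ and are orthogonal to $F$, so they lie in $T$. By Lemma 14(3) and (1),
$$D_{\rm na}(20\varepsilon)\ge\frac d{80}-20\varepsilon d\ge\frac d{160}$$
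for $\varepsilon\le1/3200$. Theorem 4 gives $m_{\rm na}(\varepsilon)=\Omega(d/\varepsilon)$.

*Adaptive upper bound.* Work at accuracy $\varepsilon/C_0$, where $s=C_0$. By (9), it suffices to show that $D_{\rm ad}(\varepsilon/C_0)\le3k$. This is trivial if $k=q$, so assume $k<q$.

Fix $x\in\mathcal C$, and put
$$\alpha=x^{(1)}+x^{(2)},\qquad J=\{j:\alpha_j>\theta^2\}.$$
Since $\alpha$ is a probability vector, $|J|\le\theta^{-2}\le k$ and $\|\alpha_{J^c}\|\le\theta$.

Let $v\in T_x$ and $u=v^{(1)}+v^{(2)}$. Then $\|u\|_1\le2$, and Lemma 14(1) gives $\|\Pi_{F_0}u\|=\sqrt2\,\|\Pi_Fv\|\le q^{-1/2}$. By (10), $\|u\|\le4\theta$, so $\|(\alpha+u)_{J^c}\|\le5\theta$.

The vectors $x$ and $x+v$ are nonnegative, with pair sums $\alpha$ and $\alpha+u$. Outside the pairs indexed by $J$, their norms are therefore at most $\theta$ and $5\theta$. Hence $v$ has norm at most $6\theta$ there.

Let $F'$ be the span of $F$ and the $2|J|$ coordinate vectors of the pairs in $J$. This subspace depends on $x$ but not on $v$, and $\dim F'\le3k$. Lemma 14(2) applies to $K=T_x$ with $P=36\theta^2I$. For $C$ large enough we have $72s\theta^2\le\varepsilon/C_0$, and so $D(T_x)\le3k$. ∎
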